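# A Short Convergence Proof for Approximate Convex Ropes in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex rope is a shortest path that goes around a simple polygon, from one given vertex to another, without entering its interior. Trang, Le and An compute it by the method of multiple shooting. They prove that their algorithm either stops at the shortest path or converges to it in Hausdorff distance. We give a short elementary proof of this theorem by showing first that the lengths converge. The proof needs neither monotone motion of the shooting points nor trigonometric estimates. It applies to arbitrary initial shooting points and to any simple polygon.

**MSC2010:** 52A30; 52B55; 65D18.

## 1. Introduction

To grasp a polygonal object, a robot hand must know which parts of the boundary it can reach. Peshkin and Sanderson [12] introduced convex ropes for this purpose in 1986. Further exact algorithms were given by Guibas et al. [6] in 1987, by Heffernan and Mitchell [8] in 1990, and by An [1] in 2010. For approximate shortest paths in polygons, Li and Klette [10] proposed a rubberband algorithm in 2006, and An, Hai and Hoai [2] proposed the method of multiple shooting (MMS) in 2013.

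Trang, Le and An [13] adapted MMS to convex ropes. They cut a polygon by segments, keep one shooting point on each segment, and update these points repeatedly. Their main result, [13, Theorem 1], is the convergence of this algorithm, and theirs is the only proof of it that we know.

That proof determines the direction in which each shooting point moves (Lemma 2 there), and shows by induction that this direction never changes (Proposition 4 and Corollary 1). It imports two results on the Hausdorff continuity of shortest paths (Lemmas 3 and 4). It then excludes the possible wrong angles of the limit path, using a parallel polyline, auxiliary triangles and the law of sines. This suggests two questions:

- Can convergence be proved without following the motion of the shooting points?
- Does it depend on the special polygon and the special initial points of [13]?

We show that it can, and that it depends on neither. The savings in length made by the updates have a finite sum, so a limit of the shooting points admits no saving. Such a limit forms the shortest path. Hence the lengths converge to the minimum, and the paths follow by the triangle inequality.

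Combining decreasing lengths with compactness is a classical idea. It is found in Birkhoff's curve shortening [4] and in Noakes's leapfrog algorithm [11], and Awad et al. [3] use it for shortcutting among obstacles. Hayashi [7] treats a related midpoint iteration in CAT(0) spaces by convexity. These results do not cover the update of [13]. There a shortcut may end at a vertex arbitrarily close to the corner being cut, so a small saving need not mean that the corner is nearly straight. Lemma 1 below removes this difficulty. We keep two ideas from [13], the angle count in Proposition 1 and the comparison of lengths in Proposition 2, and we prove both propositions in full.

Sect. 2 fixes the notation, and Sect. 3 recalls the algorithm. Sect. 4 states the results, and Sect. 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $\mathcal D$ be a simple polygon. We allow a slit as in Sect. 3.1, whose two sides count as distinct. Thus $\mathcal D$ is a closed topological disc made of finitely many Euclidean triangles. We use two standard facts, which are not affected by the slit.

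- **(P1)** Any $x,y\in\mathcal D$ are joined in $\mathcal D$ by a unique shortest path $\mathrm{SP}(x,y)$. It is a polyline that bends only at vertices of $\mathcal D$ [5, 9].
- **(P2)** A simple closed polyline in $\mathcal D$ with $m$ vertices encloses a polygon contained in $\mathcal D$, whose internal angles add up to $(m-2)\pi$.

Write $l$ for length and $d(x,y)=l(\mathrm{SP}(x,y))$. Then $(\mathcal D,d)$ is a compact metric space and $\|x-y\|\le d(x,y)$. Limits of points are taken with respect to $d$, and $d_{\mathcal H}$ denotes the Euclidean Hausdorff distance. Put
$$e(x,y,z)=d(x,y)+d(y,z)-d(x,z)\ge0 .$$
By uniqueness of shortest paths,
$$y\in\mathrm{SP}(x,z)\iff e(x,y,z)=0, \tag{1}$$
and in this case $\mathrm{SP}(x,z)=\mathrm{SP}(x,y)\cup\mathrm{SP}(y,z)$. Since $e$ is continuous, the relation $y\in\mathrm{SP}(x,z)$ passes to limits.

Let $x$ be an *inner point* of a polyline in $\mathcal D$, that is, not one of its ends. The two directions of the polyline from $x$ enclose two angles lying in $\mathcal D$ if $x\in\operatorname{int}\mathcal D$, and one such angle if $x\in\partial\mathcal D$.

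**Definition 1.** The polyline is *taut at $x$* if each of these angles is at least $\pi$. It is *taut* if it is taut at all its inner points.

Shortest paths are taut, because an angle smaller than $\pi$ lying in $\mathcal D$ can be cut off by a short segment.

## 3. The MMS-based Algorithm

This section recalls the construction of [13].

### 3.1. The polygon $\mathcal D$

Let $\mathcal P$ be a simple polygon, and let $b$ be a vertex from which some ray leaves without meeting $\mathcal P$ again. Take a rectangle $R$ containing $\mathcal P$ in its interior. Slitting $R\setminus\operatorname{int}\mathcal P$ along the ray gives a polygon $\mathcal D$ with two copies $\tilde b$ and $b$ of this vertex. They divide $\partial\mathcal D$ into an arc $B_1$, which follows the slit and $\partial R$, and an arc $B_2$, which follows $\partial\mathcal P$. The goal is to find
$$\gamma^*=\mathrm{SP}(\tilde b,b).$$
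The convex rope from a vertex of the convex hull of $\mathcal P$ to $b$ is a subpath of $\gamma^*$.

### 3.2. The factor (f1): the partition

Choose pairwise disjoint *cutting segments* $\xi_i=[u_i,v_i]$, $1\le i\le N$, with $u_i\in B_1$, $v_i\in B_2$ and $\xi_i\setminus\{u_i,v_i\}\subset\operatorname{int}\mathcal D$. Each strictly separates $\tilde b$ from $b$, and they are numbered from $\tilde b$ to $b$. They divide $\mathcal D$ into closed subpolygons $\mathcal D_0,\dots,\mathcal D_N$, and every path from $\mathcal D_{i-1}$ to $\mathcal D_i$ meets $\xi_i$. Put $\xi_0=\{\tilde b\}$ and $\xi_{N+1}=\{b\}$.

*Shooting points* $a_i\in\xi_i$, $0\le i\le N+1$, *form* the path
$$\gamma=\bigcup_{i=0}^N\mathrm{SP}(a_i,a_{i+1}).$$
Its $i$-th piece lies in $\mathcal D_i$, since an excursion beyond a cutting segment could be shortened along that segment.

### 3.3. The factor (f2): the collinear condition

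For $1\le i\le N$, the *upper angle* at $a_i$ is the angle of $\gamma$ at $a_i$ that contains the direction towards $u_i$.

- **(B)** The collinear condition holds at $a_i$ if $a_i\notin\{u_i,v_i\}$ and the upper angle equals $\pi$, or if $a_i=v_i$ and the upper angle is at least $\pi$.

In the first case the two angles at $a_i$ add up to $2\pi$. In the second case the upper angle is the one lying in $\mathcal D$. So **(B) says exactly that $\gamma$ is taut at $a_i$**. We also take this as the meaning of (B) when $a_i=u_i$, a position that does not arise in [13].

### 3.4. The factor (f3): the update

For $0\le i\le N$, choose a *temporary point* $t_i\in\mathrm{SP}(a_i,a_{i+1})\setminus\{a_i,a_{i+1}\}$ as follows. If this path is a segment, $t_i$ is its midpoint. Otherwise $t_i$ is any one of its bends, and hence a vertex of $\mathcal D$.

- **(C)** For $1\le i\le N$, keep $a_i$ if (B) holds there. Otherwise replace $a_i$ by a point of $\mathrm{SP}(t_{i-1},t_i)\cap\xi_i$.

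This intersection is nonempty because $t_{i-1}\in\mathcal D_{i-1}$ and $t_i\in\mathcal D_i$. In [13] it is a single point, but we do not need this.

### 3.5. The algorithm

1. Choose initial shooting points $a_i^0$, and set $j=0$. In [13], $a_i^0=v_i$ for $1\le i\le N$.
2. Let $\gamma^j$ be the path formed by the $a_i^j$. If (B) holds at $a_1^j,\dots,a_N^j$, stop and return $\gamma^j$.
3. Otherwise choose temporary points $t_i^j$ on $\gamma^j$ and obtain the $a_i^{j+1}$ by (C). Increase $j$ by one and go to step 2.

## 4. The Correctness of the Algorithm

The following results hold for all initial shooting points and all permitted choices of temporary points.

**Proposition 1.** *A taut polyline in $\mathcal D$ is the shortest path between its ends. In particular, shooting points that all satisfy (B) form $\gamma^*$.*

**Proposition 2.** *Every update satisfies*
$$l(\gamma^j)-l(\gamma^{j+1})\ \ge\ \sum_{i=1}^N e(t_{i-1}^j,a_i^j,t_i^j). \tag{2}$$
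*The $i$-th term is zero if and only if (B) holds at $a_i^j$.*

The next two statements contain Theorems 1 and 2 of [13].

**Theorem 1.** *If the algorithm stops, it returns $\gamma^*$. Otherwise $d_{\mathcal H}(\gamma^j,\gamma^*)\to0$ as $j\to\infty$. In fact $\gamma^j\to\gamma^*$ uniformly when the paths are parametrized on $[0,1]$ with constant speed.*

**Theorem 2.** *(a) The lengths $l(\gamma^j)$ decrease strictly as long as the algorithm runs.*

*(b) If it does not stop, then $l(\gamma^j)\to l(\gamma^*)$.*

In [13], Theorem 2(b) is deduced from the proof of Theorem 1. We argue in the opposite direction.

## 5. Conclusion

The convergence of the algorithm follows from inequality (2), compactness, and the fact that taut polylines are shortest. The proofs never use the shape of $B_1$ or $B_2$, and they treat $u_i$ and $v_i$ alike. So, with (B) read as tautness, both theorems hold for two points of any simple polygon and any pairwise disjoint cutting segments strictly separating them. As in [13], the argument does not bound the number of iterations needed for a given accuracy.

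## Appendix

### A. Taut paths and shortest paths

**The proof of Proposition 1.** Suppose that a taut polyline $\gamma$ differs from the shortest path $\sigma$ with the same ends. Being taut, $\gamma$ never doubles back along an edge. So if $\gamma$ meets itself, its first return to an earlier point closes a simple loop. If it does not meet itself, some arc of $\gamma$ meets $\sigma$ only at its two ends, and forms a simple loop with an arc of $\sigma$.

In either case the loop is taut at all but at most two of its $m$ vertices. The polygon it encloses lies in $\mathcal D$. Hence $m-2$ of its internal angles are at least $\pi$, while the other two are positive. This contradicts (P2).

A path formed by shooting points is taut away from these points, which gives the second assertion. $\square$

**Lemma 1.** *Let $w$ be an endpoint of a cutting segment $\xi$, and suppose that $w$ is an inner point of $\mathrm{SP}(x,z)$ for some $x\in\xi$. Then every path $\mathrm{SP}(y,z)$ that meets $\xi$ contains $w$.*

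*Proof.* Let $x'\in\mathrm{SP}(y,z)\cap\xi$. We may assume $x'\ne w$. Since $w$ is an endpoint of $\xi$, the polyline $[x',w]\cup\mathrm{SP}(w,z)$ has the same two directions at $w$ as $[x,w]\cup\mathrm{SP}(w,z)=\mathrm{SP}(x,z)$. It is therefore taut. By Proposition 1 it equals $\mathrm{SP}(x',z)$, which is part of $\mathrm{SP}(y,z)$. $\square$

### B. The proofs of the remaining results of Sect. 4

**The proof of Proposition 2.** The subpath of $\gamma^j$ from $t_{i-1}^j$ to $t_i^j$ has $a_i^j$ as an inner point and is taut elsewhere. By Proposition 1, it is a shortest path if and only if (B) holds at $a_i^j$. This proves the second assertion. It also shows that $a_i^{j+1}\in\mathrm{SP}(t_{i-1}^j,t_i^j)$ in both cases of (C).

Replace each of these $N$ subpaths by $\mathrm{SP}(t_{i-1}^j,t_i^j)$. This shortens $\gamma^j$ by the sum in (2). The resulting path visits $a_0^{j+1},\dots,a_{N+1}^{j+1}$ in order, so it is at least as long as $\gamma^{j+1}$. $\square$

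**The proof of Theorem 2.** Part (a) follows from Proposition 2. For (b), the decreasing sequence $l(\gamma^j)$ converges, so (2) gives $e(t_{i-1}^j,a_i^j,t_i^j)\to0$ for $1\le i\le N$.

The polygon $\mathcal D$ is compact and has finitely many vertices. We may therefore restrict $j$ to an infinite set $J$ along which, for each $i$,

- $a_i^j\to a_i\in\xi_i$ and $t_i^j\to t_i$;
- $t_i^j$ is either always a midpoint or always the same vertex of $\mathcal D$.

By (1) and the continuity of $e$,
$$t_i\in\mathrm{SP}(a_i,a_{i+1})\quad(0\le i\le N),\qquad a_i\in\mathrm{SP}(t_{i-1},t_i)\quad(1\le i\le N). \tag{3}$$
Let $\hat\gamma$ be the path formed by the $a_i$. We show that it is taut at $a_i$ for $1\le i\le N$.

*Case 1: $a_i\notin\{t_{i-1},t_i\}$.* By (3), the subpath of $\hat\gamma$ from $t_{i-1}$ to $t_i$ is a shortest path, and $a_i$ is an inner point of it. So $\hat\gamma$ is taut at $a_i$.

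*Case 2: $a_i\in\{t_{i-1},t_i\}$.* By symmetry, assume $a_i=t_i$. If the $t_i^j$ were midpoints, we would have $d(a_i,t_i)=\frac12d(a_i,a_{i+1})>0$, because $\xi_i\cap\xi_{i+1}=\emptyset$. Hence $t_i^j=a_i$ for all $j\in J$. This point is a vertex of $\mathcal D$, so it is an endpoint of $\xi_i$. It is also an inner point of $\mathrm{SP}(a_i^j,a_{i+1}^j)$.

Since $\mathrm{SP}(a_{i-1}^j,a_{i+1}^j)$ meets $\xi_i$, it contains $a_i$ by Lemma 1. In the limit, $a_i\in\mathrm{SP}(a_{i-1},a_{i+1})$. So the subpath of $\hat\gamma$ from $a_{i-1}$ to $a_{i+1}$ is a shortest path, and $\hat\gamma$ is again taut at $a_i$.

Proposition 1 now gives $\hat\gamma=\gamma^*$. Along $J$,
$$l(\gamma^j)=\sum_{i=0}^N d(a_i^j,a_{i+1}^j)\ \longrightarrow\ \sum_{i=0}^N d(a_i,a_{i+1})=l(\gamma^*).$$
The whole sequence of lengths is monotone, so it has the same limit. $\square$

**The proof of Theorem 1.** If the algorithm stops, Proposition 1 applies. Otherwise put $L=l(\gamma^*)$ and parametrize all paths on $[0,1]$ with constant speed. Suppose that $\gamma^j$ does not converge to $\gamma^*$ uniformly with respect to $d$. By compactness, along a subsequence there are parameters $s_j\to s$ with $\gamma^j(s_j)\to x\ne\gamma^*(s)$.

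The point $\gamma^j(s_j)$ divides $\gamma^j$ into parts of lengths $s_j\,l(\gamma^j)$ and $(1-s_j)\,l(\gamma^j)$. By Theorem 2(b),
$$d(\tilde b,x)\le sL,\qquad d(x,b)\le(1-s)L .$$
The left-hand sides add up to at least $L$, so both inequalities are equalities. By (1), $x$ lies on $\gamma^*$, at distance $sL$ from $\tilde b$. Thus $x=\gamma^*(s)$, a contradiction. Therefore
$$d_{\mathcal H}(\gamma^j,\gamma^*)\le\max_{0\le s\le1}d\big(\gamma^j(s),\gamma^*(s)\big)\longrightarrow0 .\qquad\square$$
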